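# Sample Reuse Is Nearly Free for Every Planner in Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies model-based offline reinforcement learning (RL) when there are too few samples to estimate the transition kernel. Optimal guarantees in this regime rest on a Bernstein inequality for value functions computed from the same data. Such inequalities have been proved one planner at a time, by leave-one-out arguments that need the planner to be stable.

We show that a single change to the model makes the inequality hold for *every* planner. Given a black-box map from kernels to value vectors, our deterministic algorithm finds a kernel $\widetilde P$ such that each vector $V\in[0,1]^S$ returned on input $\widetilde P$ obeys

$$
|(\widetilde P_z-P_z)V|\le\sqrt{\frac{\iota\,\mathsf{Var}_{P_z}(V)}{N(z)}}+\frac{\iota}{N(z)}
$$

at every state-action pair $z$, with high probability. Here $N(z)$ is the number of samples at $z$, and $\iota$ is polylogarithmic. No contraction, continuity or burn-in is required, and the bound persists over many adaptively chosen tasks.

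Consequently, in discounted general-sum Markov games with any number of players and $Z$ state-action pairs, $\widetilde O\big(Z/((1-\gamma)^3\varepsilon^2)\big)$ uniformly drawn samples yield a stationary $\varepsilon$-Nash equilibrium for the entire $\varepsilon$-range. This is the optimal single-agent rate. By contrast, the empirical model can need order $S^2$ samples when $Z=O(S)$, even if its equilibrium is unique.

## 1 Introduction

In offline RL, one fixed dataset must support every computation the learner performs. The model-based approach estimates a transition kernel once and hands it to a planner, which may consult it without limit. Li, Shi, Chen, Chi and Wei (2024) proved that this approach, with pessimistic value iteration as the planner, is minimax optimal for tabular Markov decision processes (MDPs) at every accuracy level. Their guarantee holds even when each state-action pair has far fewer samples than there are states.

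In that regime the estimated kernel is far from the truth, yet it is accurate on the value function that the planner computes from it. We ask how far this phenomenon extends. In particular, we consider problems with several agents, a direction that Li et al. (2024) left open.

### 1.1 Challenges: sample reuse and unstable planners

Let $\widehat P_z$ be the empirical next-state distribution at a state-action pair $z$. For a fixed vector $V$, Bernstein's inequality gives, up to logarithmic factors,

$$
|(\widehat P_z-P_z)V|\lesssim\sqrt{\frac{\mathsf{Var}_{P_z}(V)}{N(z)}}+\frac{\|V\|_\infty}{N(z)}. \tag{1}
$$

Three issues arise when $V$ is the output of a planner.

- *Statistical dependency.* The vector $V$ depends on $\widehat P_z$. If it is the indicator of the observed next states, the error in (1) can be close to one.
- *Variance.* A bound in terms of $\|V\|_\infty$ alone loses a factor of the effective horizon $\frac1{1-\gamma}$ in the sample complexity.
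- *Instability.* An equilibrium of a general-sum game need not be unique or vary continuously with the kernel. A user who redesigns a reward after inspecting earlier solutions obeys no stability condition either.

### 1.2 Inadequacy of prior works

**Generic decoupling.** Using fresh samples in each of $T$ iterations, as in Rashidinejad et al. (2021), multiplies the sample size by $T$. A union bound over all value vectors multiplies it by the number of states $S$.

**Leave-one-out analysis.** Agarwal et al. (2020) introduced absorbing MDPs to prove (1) for the empirical optimal value. Variants cover the full accuracy range (Li et al., 2020), pessimistic planning (Li et al., 2024), average rewards (Zurek and Chen, 2024) and zero-sum games (Zhang et al., 2020; Yan et al., 2024). These proofs recover the solution from the data outside one state and a few scalars. Each relies on the structure of its own fixed-point equation.

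**Adaptive data analysis.** General mechanisms for reusing a sample were introduced by Dwork et al. (2015a). Those of Feldman and Steinke (2017, 2018) adapt to the variance, at a cost of $\sqrt T$ for $T$ queries. Mechanisms with a cost logarithmic in $T$ (Bassily et al., 2016) give additive accuracy, which misses the variance in (1).

**Summary.** The methods we know of either lose a polynomial factor or apply only to particular planners. This leads to the following question.

> *Can one model-building procedure deliver (1) for every planner, at every sample size, with only logarithmic overhead?*

### 1.3 Main contributions

We answer this question affirmatively with an algorithm that we call *cascaded reweighting*.

- **A Bernstein inequality for every planner** (Theorem 1). The algorithm calls the planner as a black box and revises the model at most $N$ times, where $N$ is the sample size. Every model it accepts satisfies (1), up to logarithmic factors, on the planner's output for that same model.

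- **General-sum Markov games** (Theorem 2). We obtain a stationary policy profile from which no well-covered unilateral deviation gains much. The rate is the optimal single-agent rate. It depends only logarithmically on the number of players and on the number of adaptively designed reward functions.

- **Failure of the empirical model** (Theorem 3). There is a turn-based game with at most two actions per state whose empirical version has a unique equilibrium. That equilibrium has error of order $\frac1{1-\gamma}$ for sample sizes up to order $S^2$.

| method | planners covered | variance-adaptive | sample overhead, up to logs |
|---|---|---|---|
| sample splitting | any with $T$ rounds | yes | $T$ |
| union bound over vectors | any | yes | $S$ |
| Feldman and Steinke (2017, 2018) | any with $T$ queries | yes | $\sqrt T$ |
| Bassily et al. (2016), accuracy $\alpha$ | any with $T$ queries | no | $1/\alpha$ |
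| leave-one-out | specific fixed points | yes | $1$ |
| **Theorem 1** | **any** | **yes** | $\mathbf 1$ |

*Table 1: Ways to control the error of a backup on a data-dependent vector.*

### 1.4 Notation

For a measure $\mu$ and a function $g$ on a finite set, write $\mu g=\sum_s\mu(s)g(s)$. The measure with entries $w(s)\mu(s)$ is denoted by $w\circ\mu$. Products, powers, inequalities and scalar functions of vectors are entrywise. For a distribution $q$, let $\mathsf{Var}_q(V)=qV^2-(qV)^2$. We write $\mathbf 1$ for the all-one vector and $[R]=\{1,\dots,R\}$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Algorithm and theory: arbitrary planners

### 2.1 Models and assumptions

**Offline data.** Let $\mathcal S$ be a set of $S$ states, and let $\mathcal Z$ be a set of $Z$ state-action pairs, which we call *rows*. Row $z$ has an unknown next-state distribution $P_z$. The dataset is $\{(z_i,s_i')\}_{i=1}^N$ with $N\ge2$. Given $z_1,\dots,z_N$, the next states $s_i'\sim P_{z_i}$ are independent.

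Let $N(z)$ count the samples in row $z$. The counts may be arbitrary, and any bound with $N(z)=0$ in a denominator is read as $+\infty$.

**Definition 1 (Planner).** A planner interacts with the learner in rounds. In each round it receives a kernel $\widetilde P$ and submits vectors $V_1,\dots,V_M\in[0,1]^S$. The learner then announces either *revise* or *accept*. The run ends at the $T$-th acceptance.

The submitted vectors may depend arbitrarily on all kernels and announcements so far, on $z_1,\dots,z_N$, on independent randomness, and even on the true kernel $P$. The planner has no other access to the sampled next states.

**Goal.** The learner should revise only polynomially often, and every accepted kernel should satisfy a Bernstein inequality on the vectors submitted in that round.

### 2.2 Algorithm: cascaded reweighting

Given $\delta\in(0,1)$, set

$$
R=\lceil\log_2N\rceil+7,\qquad B=2\log(2SN),\qquad L=\log\frac{32RMN^2(T+N)}{\delta},\qquad \iota=2^{18}R^4BL. \tag{2}
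$$

Call a row *active* if $N(z)\ge\iota$. For every other row, $\widetilde P_z$ is the uniform distribution throughout. We describe one active row and suppress $z$ from the notation.

**Blocks and objectives.** Divide the row's samples, in order of appearance, into $R$ blocks of size $n=\lfloor N(z)/R\rfloor$, discarding any remainder. Let $\widehat P_1,\dots,\widehat P_R$ be their empirical distributions, and put $\widehat P_0=0$. Define

$$
\kappa=\frac1{2R},\qquad c=\frac{\kappa}{3B},\qquad \beta=\frac1{SN},\qquad \tau=\frac{8L}{cn},\qquad \phi(y)=\int_0^y e^{\min\{t,\kappa\}}\,dt .
$$

Each *level* $\ell\in[R]$ stores a vector $f_\ell\in\mathbb R^S$ and tries to increase the objective

$$
J_\ell(f)=\widehat P_\ell f-\widehat P_{\ell-1}\phi(f)-\beta\sum_{s}\big(e^{f(s)}-1\big). \tag{3}
$$

**The model.** The stored vectors determine weights, a positive measure and a row of the kernel:

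$$
W_\ell=\prod_{j=\ell+1}^R\phi'(f_j)\quad(0\le\ell\le R),\qquad \mu=\beta\sum_{\ell=1}^RW_\ell\,e^{f_\ell},\qquad \widetilde P_z=\frac{\mu}{\mu\mathbf 1}. \tag{4}
$$

Note that $W_R=\mathbf 1$ and $0<W_\ell\le e^{R\kappa}<2$.

**Moves.** The vectors submitted in a round define a list $\mathcal U$ of *tests*. It consists of $\mathbf 1$ and all vectors

$$
V_j-a\mathbf 1\quad\text{and}\quad(V_j-a\mathbf 1)^2,\qquad j\in[M],\quad a\in\{0,\tfrac1N,\dots,1\}.
$$

There are at most $4MN$ tests, all with entries in $[-1,1]$. Let $\Lambda=\{2^{-1},\dots,2^{-R}\}$.

A *move* specifies an active row, a level $\ell$, the position of a test $u$ in $\mathcal U$, and a step $\lambda\in\pm\Lambda$. It replaces $f_\ell$ in that row by $f_\ell+\lambda W_\ell u$. The move is *admissible* if it increases $J_\ell(f_\ell)$ by at least $\tau$. Fix an ordering of all moves in advance.

> **Algorithm 1: Cascaded reweighting**
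>
> Initialize $f_\ell=0$ at every level of every active row. In each round:
> 1. Send the kernel (4) to the planner, and form $\mathcal U$ from its reply.
> 2. If an admissible move exists, perform the first one and announce *revise*.
> 3. Otherwise, announce *accept*.

**Rationale.** Level 1 fits the first block and may overfit it. Each higher level looks for a difference between its own block and the one below, and removes that difference by reweighting.

Adjacent blocks have the same distribution, so any appreciable gain in $J_\ell$ for $\ell\ge2$ is itself overfitting. It is therefore limited by the information that the moves have revealed about the two blocks. The threshold $\tau$ makes each move gain several times more than it reveals. As a result, the number of moves falls geometrically from level to level, and the top block remains fresh.

### 2.3 Performance guarantees

**Theorem 1.** *For every planner, Algorithm 1 revises at most $N$ times. With probability at least $1-\delta$, in every accepted round, every submitted vector $V$ and every row $z$ satisfy*

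$$
|(\widetilde P_z-P_z)V|\le\sqrt{\frac{\iota\,\min\{\mathsf{Var}_{P_z}(V),\mathsf{Var}_{\widetilde P_z}(V)\}}{N(z)}}+\frac{\iota}{N(z)}, \tag{5a}
$$

$$
\mathsf{Var}_{\widetilde P_z}(V)\le2\,\mathsf{Var}_{P_z}(V)+\frac{\iota}{N(z)}. \tag{5b}
$$

The proof is given in Section 5. Apart from the planner's own work, each round takes a number of elementary operations polynomial in $N,M,S,Z$.

**Implications.**

- *Self-consistent models.* Let $\mathsf{Plan}$ be any map from kernels to $M$ vectors in $[0,1]^S$, and take $T=1$. After at most $N+1$ calls, we obtain a kernel $\widetilde P$ satisfying (5) on $\mathsf{Plan}(\widetilde P)$. Li et al. (2024, Lemma 5) prove a pair of inequalities of this form for one pessimistic Bellman operator.
- *Iterative algorithms.* To perform $T$ adaptively chosen backups, resubmit each vector until it is accepted. Up to the factor $\iota$, each answer obeys the bound that a fresh copy of the whole dataset would give.
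- *Nonlinear backups.* Submitting the indicators of the at most $S$ nonempty sublevel sets of $V$ controls the entire distribution function of $V(s')$. This adds only $O(\log S)$ to $L$.

The variance term also yields fast rates with function approximation. Suppose that the $z_i$ are i.i.d. with law $d^{\mathsf b}$, and let $\|\cdot\|$ be the $L_2(d^{\mathsf b})$ norm. Regard the whole dataset as one row with outcomes in $\mathcal Z\times\mathcal S$. Then Algorithm 1 maintains a joint distribution of $(z,s')$.

**Corollary 1 (Fitted backups).** *Suppose that $T$ targets $V_t\in[0,1]^S$ and classes $\mathcal F_t\subset[0,1]^{\mathcal Z}$ of size at most $F$ are chosen adaptively. Algorithm 1 yields $\widehat g_t\in\mathcal F_t$ such that, with probability at least $1-\delta$, for all $t$,*

$$
\|\widehat g_t-PV_t\|^2\le3\min_{g\in\mathcal F_t}\|g-PV_t\|^2+\frac{12\iota}{N}.
$$

*Here $\iota$ is given by (2) with $M=F^2$ and with $S$ replaced by $ZS$.*

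Thus only the regression class contributes a complexity term. The targets, including any bonuses or penalties they contain, need not belong to a small class.

## 3 Algorithm and theory: general-sum Markov games

### 3.1 Models and assumptions

**Basics.** There are $m$ players, and player $i$ has a finite action set $\mathcal A_i(s)$ in state $s$. A row is a pair $z=(s,a)$ with $a\in\prod_i\mathcal A_i(s)$. A turn-based game with $A$ actions per state has $Z=SA$, regardless of $m$.

A *task* consists of known rewards $r_1,\dots,r_m:\mathcal Z\to[0,1]$ and a discount factor $\gamma\in[\frac12,1)$. Write $H=\frac1{1-\gamma}$. For a stationary profile $\pi=(\pi_1,\dots,\pi_m)$ and an initial distribution $\rho$, define

$$
V_i^\pi(\rho)=\mathbb E_{\pi,\rho}\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad d^\pi(z;\rho)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,\rho}\big((s_t,a_t)=z\big).
$$

We call $\pi$ an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by deviating, from any initial state. It suffices to consider stationary deviations, since each player faces an MDP.

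**Offline data.** The rows $z_i$ are drawn independently from a distribution $d^{\mathsf b}$. The results also hold for fixed counts, with $d^{\mathsf b}(z)=N(z)/N$.

**Definition 2 (Coverage).** With the convention $0/0=0$, the coverage coefficient of a profile $\nu$ is

$$
\mathcal C(\nu,\rho)=\sum_z\frac{d^\nu(z;\rho)}{d^{\mathsf b}(z)}.
$$

Uniform data give $\mathcal C=Z$ for every profile. For one player and a deterministic optimal policy $\pi^\star$, the clipped coefficient of Li et al. (2024) is $C^\star_{\mathsf{clipped}}=\max_z\min\{d^{\pi^\star}(z;\rho),1/S\}/d^{\mathsf b}(z)$. Summing over the at most $S$ rows visited by $\pi^\star$ gives

$$
\mathcal C(\pi^\star,\rho)\le C^\star_{\mathsf{clipped}}\sum_{z:\,d^{\pi^\star}(z;\rho)>0}\big(1+Sd^{\pi^\star}(z;\rho)\big)\le2SC^\star_{\mathsf{clipped}}. \tag{6}
$$

### 3.2 Algorithm: pessimistic equilibria of the reweighted model

For a kernel $\widetilde P$, define the Bernstein-style penalty

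$$
b_z(V)=\sqrt{\frac{\iota\,\mathsf{Var}_{\widetilde P_z}(V)}{N(z)}}+\frac{H\iota}{N(z)}.
$$

A *pessimistic equilibrium* consists of a profile $\pi$ and vectors $V_1,\dots,V_m\in[0,H]^S$ with the following property. At each state $s$, the mixed action $\pi(\cdot\mid s)$ is a Nash equilibrium, with expected payoffs $V_i(s)$, of the one-shot game

$$
Q_i(s,a)=r_i(s,a)+\gamma\max\{\widetilde P_{s,a}V_i-b_{s,a}(V_i),\,0\}. \tag{7}
$$

Each $Q_i$ is continuous in $V_i$ and takes values in $[0,H]$. Hence a pessimistic equilibrium exists, as in Fink (1964): apply Kakutani's theorem to the correspondence sending $(\pi,V)$ to the one-shot best responses and expected payoffs.

> **Algorithm 2.** Run Algorithm 1 with $M=m$. In each round, the planner computes *any* pessimistic equilibrium of the current kernel and task, and submits $V_1/H,\dots,V_m/H$. Upon acceptance, output $\pi$ and proceed to the next of the $T$ tasks.

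Each task may be chosen after seeing all earlier kernels and outputs.

### 3.3 Performance guarantees

**Theorem 2.** *With probability at least $1-2\delta$, the following holds for all $T$ tasks. Let $\pi$ be the profile that Algorithm 2 returns for the task. For every player $i$, every stationary deviation $\nu=(\pi_i',\pi_{-i})$ and every $\rho$,*

$$
V_i^\nu(\rho)-V_i^\pi(\rho)\le96\sqrt{\frac{\iota\,\mathcal C(\nu,\rho)}{(1-\gamma)^3N}}. \tag{8}
$$

*In particular, for uniform data and any $\varepsilon\in(0,\frac1{1-\gamma}]$, the profile $\pi$ is an $\varepsilon$-Nash equilibrium whenever $N\ge96^2\iota Z/((1-\gamma)^3\varepsilon^2)$.*

The proof is given in Section 6. The next result, proved in Appendix B, shows that the empirical model has no such guarantee, however its equilibrium is selected.

**Theorem 3.** *For every $K\ge16$ and $\gamma\in[\frac12,1)$, there is a turn-based game with $K+1$ players, $S=K+3$ and $Z=2K+4$ that has the following property. If every row is sampled $n$ times, with $1\le n\le K/16$, then the empirical game has a unique stationary Nash equilibrium. In the true game, one player gains at least $\frac1{16(1-\gamma)}$ by deviating from it.*

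*There is also a two-player game of the same size in which some empirical equilibrium has this defect. If $n\ge24H\iota$, that profile is also a pessimistic equilibrium of the empirical kernel.*

**Implications.**

- *Optimal sample complexity.* For $m=1$, inequalities (6) and (8) give the sample complexity $\widetilde O\big(SC^\star_{\mathsf{clipped}}/((1-\gamma)^3\varepsilon^2)\big)$. Li et al. (2024, Theorem 2) show that this order is necessary when $S\ge2$, $\gamma\ge\frac23$, $C^\star_{\mathsf{clipped}}\ge8\gamma/S$ and $\varepsilon\le\frac1{42(1-\gamma)}$. Adding players with a single action extends their lower bound to every $m$. So (8) is unimprovable in the worst case, up to logarithmic factors.

- *A factor of $S$ over the empirical model.* In the games of Theorem 3, Algorithm 2 reaches accuracy $H/20$ with $\widetilde O(SH)$ samples. The empirical model needs $\Omega(S^2)$.

- *Adaptive reward design.* Rewards fixed in advance are known to cost only the logarithm of their number, whereas serving all rewards at once costs a factor of $S$ (Jin et al., 2020; Yin and Wang, 2021). Theorem 2 shows that rewards designed by trial and error also have logarithmic cost.

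**Comparisons with prior statistical analysis.** Subramanian et al. (arXiv:2110.02355, Theorems 2 and 3) state that every equilibrium of the empirical general-sum game is accurate once each row has a number of samples logarithmic in $S$. The two-player game in Theorem 3 is a counterexample to that statement. Theorem 2 attains the rate they sought, over the full accuracy range, by changing the model.

## 4 Related works

**Adaptive data analysis.** Revising a model only when a query exposes an error goes back to Roth and Roughgarden (2010) and Hardt and Rothblum (2010). Bounding overfitting by the description length of the updates is due to Dwork et al. (2015b) and Blum and Hardt (2015). We use both ideas. What we add is the cascade of reweightings and the recursion (10) between its levels.

For additive accuracy $\alpha$, Bassily et al. (2016) obtained a sample complexity of $\widetilde O(\alpha^{-3})$. Lyu and Talwar (2024) proved this necessary for mechanisms that are also accurate on the sample, which ours need not be. They also showed that some logarithmic dependence on $S$ and $T$ is unavoidable. Gribelyuk et al. (2026) recently addressed whether the dependence on $\alpha$ can be reduced to $\alpha^{-2}$. We claim no novelty for the additive-accuracy consequence of Theorem 1. Our contribution is the variance-adaptive guarantee, achieved by a self-consistent kernel across rows with arbitrary counts.

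**Value-aware models.** Fitting a model only on relevant value functions was proposed by Farahmand (2018) and Grimm et al. (2020), among others. The loop of auditing and correcting also underlies multicalibration (Hébert-Johnson et al., 2018). Objective (3) is a modified form of the variational divergence estimator of Nguyen et al. (2010).

**Offline Markov games.** Yan et al. (2024) settled the zero-sum case. Cui and Du (2022) treated finite-horizon general-sum games, assuming that the deviations from some equilibrium are covered. Their bounds involve a higher power of $S$ and the size of a policy class. Bound (8) is instead expressed through the deviations from the returned profile, so the two coverage notions are not comparable.

## 5 Analysis: arbitrary planners

Condition throughout on $z_1,\dots,z_N$ and on the planner's randomness. Within an active row, write $P=P_z$ and $\widetilde P=\widetilde P_z$. Let $k_\ell$ be the total number of moves made at level $\ell$, and put $k_{R+1}=0$.

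### 5.1 Preliminary facts

The following deterministic facts are proved in Appendix A.

**Lemma 1.** *The function $\phi$ satisfies $\phi\ge-1$ and the following bounds.*

1. *For all $y$ and $|t|\le1$, we have $\phi(y+t)-\phi(y)\le\phi'(y)(t+t^2)$.*
2. *For all $y\le B$, we have $e^{cy}+e^{-c\phi(y)}\le2$.*

**Lemma 2.** *At all times $f_\ell\le B$. Moreover $k_\ell\le n$, and the final vector satisfies $J_\ell(f_\ell)\ge k_\ell\tau$.*

Summing $k_\ell\le n$ over levels and rows shows that there are at most $N$ revisions. The run therefore has at most $T+N$ rounds.

### 5.2 Proof of Theorem 1

Both inequalities in (5) are trivial for inactive rows. We treat active rows in five steps.

**Step 1: decoupling a block by replaying the run.** For $\ell\in[R]$, let $\mathcal G_\ell$ consist of:

- the vector $cf_\ell$ at the end of the run;
- the vector $-c\phi(f_{\ell+1})$ at the end of the run, if $\ell<R$;
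- the vectors $\lambda u$, for all $\lambda\in\pm\Lambda$ and all tests $u$ of all rounds.

**Lemma 3.** *With probability at least $1-\delta$, for every active row, every $\ell\in[R]$ and every $g\in\mathcal G_\ell$,*

$$
\widehat P_\ell g\le P(e^g-\mathbf 1)+\frac{(k_\ell+k_{\ell+1}+1)L}{n}. \tag{9}
$$

*Proof.* Fix a row and a block $\ell$, and condition on all samples outside that block. By (4), the kernels depend on the samples only through the moves performed. By (3), our block affects only the admissibility of moves at levels $\ell$ and $\ell+1$ of this row. Call these moves *local*.

A *record* is a list of local moves labelled with distinct rounds in $[T+N]$. An entry specifies a round, one of at most two levels, a position in $\mathcal U$ and a step. The number of possible entries is thus at most

$$
\Gamma=(T+N)\cdot2\cdot4MN\cdot2R,
$$

and there are at most $\Gamma^k$ records of length $k$.

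Each record defines a *replay* of the interaction. If the current round appears in the record, perform the listed move. Otherwise perform the first admissible nonlocal move, or accept if there is none. Stop after $T$ acceptances or $T+N$ rounds. A replay never inspects our block. Hence its version of $\mathcal G_\ell$ is a fixed list of at most $2+\Gamma/2\le\Gamma$ vectors.

The local moves of the actual run form a record of length $k_\ell+k_{\ell+1}$. Its replay equals the actual run, by induction over rounds. Indeed, in an unlisted round, either no move is admissible or the first admissible move is nonlocal. The replay takes the same action in both cases.

For fixed $g$,

$$
\mathbb E\,e^{n\widehat P_\ell g}=(Pe^g)^n\le e^{nP(e^g-\mathbf 1)}.
$$

By Markov's inequality, $\widehat P_\ell g>P(e^g-\mathbf 1)+(k+1)L/n$ has probability at most $e^{-(k+1)L}$. Since $\Gamma e^{-L}=\delta/(2N)$, a union bound over all records and their lists gives failure probability at most

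$$
\sum_{k\ge0}(\Gamma e^{-L})^{k+1}\le\frac\delta N.
$$

There are at most $N$ blocks in total. ∎

The rest of the proof is deterministic on the event of Lemma 3.

**Step 2: showing that the top level never moves.** Fix $2\le\ell\le R$ and consider the final vector $f_\ell$. Apply (9) to $cf_\ell$ in block $\ell$ and to $-c\phi(f_\ell)$ in block $\ell-1$. The last term of (3) contributes at most $\beta S=1/N$, so Lemma 2 gives

$$
k_\ell\tau\le J_\ell(f_\ell)\le\frac1cP\big(e^{cf_\ell}+e^{-c\phi(f_\ell)}-2\cdot\mathbf 1\big)+\frac{(k_{\ell-1}+2k_\ell+k_{\ell+1}+2)L}{cn}+\frac1N .
$$

The first term on the right is nonpositive by Lemma 1, since $f_\ell\le B$. Also $1/N\le L/(cn)=\tau/8$. Rearranging,

$$
6k_\ell\le k_{\ell-1}+k_{\ell+1}+3,\qquad 2\le\ell\le R. \tag{10}
$$

If $k_\ell\ge\max\{1,k_{\ell+1}\}$, then (10) implies $k_{\ell-1}\ge2k_\ell$. So $k_R\ge1$ would force $k_1\ge2^{R-1}>N$, contradicting Lemma 2. Therefore $k_R=0$.

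Now apply (9) in block $R$ to $\pm\lambda u$. Using $e^x-1\le x+x^2$ for $|x|\le1$ and $L/n\le\tau$, we obtain

$$
|(\widehat P_R-P)u|\le\frac\tau\lambda+\lambda Pu^2 \tag{11}
$$

for every $\lambda\in\Lambda$ and every test $u$ of every round.

**Step 3: linking the model to the top block.** Fix an accepted round, and let $f_\ell$ and $W_\ell$ now denote their values in that round. Define nonnegative measures

$$
\mu_\ell=W_\ell\circ\widehat P_\ell+\beta\sum_{j>\ell}W_je^{f_j}\quad(0\le\ell\le R),\qquad \zeta_\ell=\phi'(f_\ell)\circ\widehat P_{\ell-1}+\beta e^{f_\ell}\quad(\ell\in[R]).
$$

Then $\mu_0=\mu$ and $\mu_R=\widehat P_R$. Since $W_{\ell-1}=W_\ell\,\phi'(f_\ell)$,

$$
\mu_\ell-\mu_{\ell-1}=W_\ell\circ(\widehat P_\ell-\zeta_\ell),\qquad W_\ell\circ\zeta_\ell\le\mu_{\ell-1}. \tag{12}
$$

Let $h=\pm\lambda W_\ell u$ with $\lambda\in\Lambda$ and $u\in\mathcal U$, so that $|h|\le1$. No move is admissible in this round. Hence Lemma 1 and $e^h-\mathbf 1\le h+h^2$ give

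$$
\tau>J_\ell(f_\ell+h)-J_\ell(f_\ell)\ge(\widehat P_\ell-\zeta_\ell)h-\zeta_\ell h^2 .
$$

Combining this with (12) and $h^2\le2\lambda^2W_\ell u^2$ yields

$$
|(\mu_\ell-\mu_{\ell-1})u|\le\frac\tau\lambda+2\lambda\,\mu_{\ell-1}u^2,\qquad\ell\in[R],\ u\in\mathcal U,\ \lambda\in\Lambda. \tag{13}
$$

**Step 4: comparing second moments.** Put $\sigma=256R^2\tau$. Since $\tau=48RBL/n$ and $n\ge N(z)/(2R)$,

$$
\frac2N\le\tau\le\sigma\le\frac{\iota}{8N(z)}\le\frac18. \tag{14}
$$

Let $u$ be a test with $0\le u\le1$, so that $u^2\le u$. Because $R\ge7$, we can choose $\lambda\in\Lambda\cap(\frac1{32R},\frac1{16R}]$. Then (13) and (11) give

$$
|\mu_\ell u-\mu_{\ell-1}u|\le\frac{\mu_{\ell-1}u+\sigma}{8R},\qquad|\mu_Ru-Pu|\le\frac{Pu+\sigma}{8R}.
$$

Thus consecutive terms of the sequence $\mu_0u+\sigma,\dots,\mu_Ru+\sigma,Pu+\sigma$ have ratios in $[q,1/q]$, where $q=1-\frac1{8R}$. As $q^{R+1}\ge\frac34$,

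$$
\tfrac34(Pu+\sigma)\le\mu_\ell u+\sigma\le\tfrac43(Pu+\sigma),\qquad0\le\ell\le R. \tag{15}
$$

Taking $u=\mathbf 1$ shows that $\frac23\le\mu\mathbf 1\le\frac32$.

Let $V$ be a submitted vector. Choose a grid point $a$ within $1/N$ of $PV$, and set $u=V-a\mathbf 1$. Both $u$ and $u^2$ are tests. Define

$$
y=Pu^2+\sigma\le\mathsf{Var}_P(V)+2\sigma .
$$

Applying (15) to $u^2$ gives

$$
\mathsf{Var}_{\widetilde P}(V)\le\widetilde Pu^2\le\tfrac32\mu u^2\le2y\le2\,\mathsf{Var}_P(V)+4\sigma,
$$

which proves (5b). Similarly, let $u'=V-a'\mathbf 1$ for a grid point $a'$ within $1/N$ of $\widetilde PV$. Then

$$
\mathsf{Var}_P(V)\le P(u')^2\le\tfrac43\big(\mu(u')^2+\sigma\big)\le2\,\mathsf{Var}_{\widetilde P}(V)+4\sigma. \tag{16}
$$

**Step 5: deriving the Bernstein inequality.** Keep $u$ and $y$ as above. By (15), $\mu_\ell u^2\le\frac43y$ for all $\ell$. Summing (13) over the levels and adding (11) gives

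$$
|(\mu-P)u|\le(R+1)\Big(\frac\tau\lambda+\frac83\lambda y\Big),\qquad\lambda\in\Lambda .
$$

Since $\sigma\le y\le2$, the definition of $\sigma$ and (14) imply $2^{-R}\le\sqrt{\tau/y}\le\frac12$. So some $\lambda\in\Lambda$ lies in $(\frac12\sqrt{\tau/y},\sqrt{\tau/y}]$. This choice yields

$$
|(\mu-P)u|\le10R\sqrt{\tau y}\le\sqrt{\sigma y}.
$$

Recall that $|Pu|\le1/N\le\sigma$. Consequently,

$$
|(\widetilde P-P)V|\le\frac{|\mu u|}{\mu\mathbf 1}+|Pu|\le\tfrac32\sqrt{\sigma y}+\tfrac52\sigma\le\tfrac32\sqrt{\sigma\,\mathsf{Var}_P(V)}+5\sigma .
$$

Let $v$ be the smaller of the two variances. By (16), $\mathsf{Var}_P(V)\le2v+4\sigma$, so the last expression is at most $\sqrt{8\sigma v}+8\sigma$. Together with (14), this proves (5a). ∎

### 5.3 Proof of Corollary 1

Fix $t$, and write $\psi_g(z,s')=(g(z)-V_t(s'))^2$. Submit the vectors $(\mathbf 1+\psi_g-\psi_{g'})/2$ for all $g,g'\in\mathcal F_t$, until acceptance. Let $\widehat g_t$ minimize the mean of $\psi_g$ under the accepted distribution.

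Fix $g\in\mathcal F_t$, and put $\widehat e=\|\widehat g_t-PV_t\|^2$ and $e=\|g-PV_t\|^2$. The difference $\psi_{\widehat g_t}-\psi_g$ has nonpositive mean under the accepted distribution. Its true mean is $\widehat e-e$, and its true second moment is at most $4\|\widehat g_t-g\|^2\le8(\widehat e+e)$. By (5a),

$$
\widehat e-e\le\sqrt{\frac{8(\widehat e+e)\iota}N}+\frac{2\iota}N\le\frac{\widehat e+e}2+\frac{6\iota}N .
$$

Rearranging proves the claim. ∎

## 6 Analysis: general-sum Markov games

This section proves Theorem 2. Once Theorem 1 is available, the self-bounding argument of Li et al. (2024) adapts to each player. We give the details.

**Step 1: controlling the backup error.** Put $x_z=\iota/(Nd^{\mathsf b}(z))$. At most $N$ rows have $x_z\le1$. For each of them, the Chernoff bound gives

$$
\mathbb P\big(N(z)<Nd^{\mathsf b}(z)/2\big)\le e^{-\iota/8}\le\delta/N.
$$

Hence, with probability at least $1-2\delta$, the conclusion of Theorem 1 holds and $\iota/N(z)\le2x_z$ whenever $x_z\le1$. We work on this event.

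Fix a task, its accepted round and a player $i$, and drop the index $i$. Define

$$
e(z)=P_zV-\max\{\widetilde P_zV-b_z(V),0\},
$$

so that (7) reads $Q=r+\gamma PV-\gamma e$. Applying (5a) to $V/H$ gives $0\le e(z)\le\min\{2b_z(V),H\}$. If $x_z\le1$, then (5b) implies

$$
e(z)\le4\sqrt{x_z\mathsf{Var}_{P_z}(V)}+8Hx_z. \tag{17}
$$

For $x_z>1$, the same bound follows from $e(z)\le H$.

**Step 2: bounding the gain from a deviation.** For a profile $\nu$, let $r^\nu$, $P^\nu$ and $e^\nu$ denote averages over $a\sim\nu(\cdot\mid s)$. Since $V$ is the expected payoff of $\pi$ and $e\ge0$, we have $V\le r^\pi+\gamma P^\pi V$. Iterating gives $V\le V^\pi$.

Now let $\nu=(\pi_i',\pi_{-i})$, and assume $\mathcal C(\nu,\rho)<\infty$, as otherwise there is nothing to prove. The one-shot Nash property gives

$$
V\ge r^\nu+\gamma P^\nu V-e^\nu. \tag{18}
$$

Let $d$ be the state marginal of $d^\nu(\cdot\,;\rho)$, which satisfies $d(I-\gamma P^\nu)=(1-\gamma)\rho$. Put $E=d\,e^\nu$. Averaging (18) under $d$ yields

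$$
V^\nu(\rho)-V^\pi(\rho)\le V^\nu(\rho)-\rho V\le HE. \tag{19}
$$

**Step 3: bounding the total variance.** Let $\Sigma=\sum_zd^\nu(z;\rho)\mathsf{Var}_{P_z}(V)$. By (18), the vector $V-\gamma P^\nu V+e^\nu$ is nonnegative. Since $0\le V+\gamma P^\nu V\le2H$,

$$
V^2-\gamma^2(P^\nu V)^2\le2H(V-\gamma P^\nu V+e^\nu).
$$

Using Jensen's inequality over actions and then this bound,

$$
\begin{aligned}
\gamma\Sigma&\le d\big[\gamma P^\nu V^2-\gamma^2(P^\nu V)^2\big]\\
&\le d\big[\gamma P^\nu V^2-V^2\big]+2H\,d\big[V-\gamma P^\nu V+e^\nu\big]\\
&=-(1-\gamma)\rho V^2+2\rho V+2HE\;\le\;2H(1+E).
\end{aligned}
$$

As $\gamma\ge\frac12$, we conclude that $\Sigma\le4H(1+E)$.

**Step 4: putting the bounds together.** Let $X=\sum_zd^\nu(z;\rho)x_z=\iota\,\mathcal C(\nu,\rho)/N$. By (17) and the Cauchy–Schwarz inequality,

$$
E\le4\sqrt{X\Sigma}+8HX\le8\sqrt{HX(1+E)}+8HX\le8\sqrt{HX}+\frac E2+40HX .
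$$

If $HX\le1$, then $E\le96\sqrt{HX}$, and (19) gives (8). If $HX>1$, the right side of (8) exceeds $H$ and the claim is trivial. ∎

## 7 Discussion

We have shown that planning with an inaccurate model, at the Bernstein rate, does not require a stable planner. A model can be made accurate on the planner's own output at every sample size, with polylogarithmic overhead. The empirical model lacks this property, and in general-sum games the difference amounts to a factor of $S$.

Several limitations remain. The factor $\iota$ contains six logarithms and an unoptimized constant, so the algorithm as stated is not practical. We bound the number of calls to the planner but not their cost, and computing stationary equilibria is PPAD-hard in general (Daskalakis et al., 2023).

Finally, Theorem 1 says nothing about vectors that are never submitted. It validates a solution, but does not identify the best among several. In particular, Theorem 2 need not find the equilibrium of highest welfare, and under partial coverage it says nothing about uncovered deviations.

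## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

For $y\le0$ we have $\phi(y)=e^y-1$, and $\phi$ is increasing. Hence $\phi\ge-1$.

The function $\log\phi'$ is 1-Lipschitz, so $|\phi'(y+x)-\phi'(y)|\le\phi'(y)(e^{|x|}-1)$. Integrating gives, for $|t|\le1$,

$$
\phi(y+t)-\phi(y)-t\phi'(y)\le\phi'(y)\big(e^{|t|}-1-|t|\big)\le\phi'(y)t^2 .
$$

For the second bound, let $G(y)=e^{cy}+e^{-c\phi(y)}$. The derivative $G'(y)$ has the sign of

$$
c\big(y+\phi(y)\big)-\min\{y,\kappa\}.
$$

If $y\le0$, then $\phi(y)\ge y$, so $c(y+\phi(y))\ge2cy\ge y$ and $G'(y)\ge0$. If $0\le y\le B$, then $\phi(y)\le2y$, so $c(y+\phi(y))\le\kappa y/B\le\min\{y,\kappa\}$ and $G'(y)\le0$. Therefore $G(y)\le G(0)=2$ for all $y\le B$. ∎

### A.2 Proof of Lemma 2

Initially $J_\ell(f_\ell)=0$. This value changes only through moves at level $\ell$ of the same row, and each such move raises it by at least $\tau$. So it is at least $k\tau$ after $k$ moves.

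Let $y=\max_sf_\ell(s)$. Using $\phi\ge-1$ and $\beta S\le1$,

$$
0\le J_\ell(f_\ell)\le y+2-\beta e^y .
$$

Thus $e^y\le SN(y+2)\le2SNe^{y/2}$, which gives $y\le B$. It follows that $J_\ell(f_\ell)\le B+2\le2B$, and hence $k_\ell\le2B/\tau\le n$. ∎

## B Proof of the lower bound for the empirical model

This appendix proves Theorem 3.

**Construction.** The players are $0,1,\dots,K$. The states are a start, a hub, leaves $1,\dots,K$ and an absorbing sink. All unspecified rewards are zero.

- At the start, player 0 either *waits*, receiving $\frac18$ and remaining there, or *enters* the hub.
- The hub has one action, which leads to a uniformly random leaf.
- At leaf $j$, player $j$ either *continues* or *stops*. Continuing leads to the hub and pays $\frac12$ to player $j$ and $1$ to player 0. Stopping leads to the sink and pays $\frac12+\frac1{16K}$ to player $j$.

Only the hub has a random transition, so every other row is estimated exactly.

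**The empirical equilibrium.** Consider any stationary Nash equilibrium of the empirical game; one exists by Fink (1964).

If leaf $j$ was not sampled from the hub, it is empirically unreachable from the hub. Player $j$ then strictly prefers to stop. If it was sampled, continuing is worth at least $\frac12+\frac{\gamma^2}{2n}>\frac12+\frac1{16K}$. So player $j$ continues exactly when leaf $j$ was sampled.

Empirical play from the hub therefore never stops. Entering is worth $\gamma^2/(1-\gamma^2)\ge H/6$ to player 0, while waiting forever is worth $H/8$. So player 0 enters with probability one, and the equilibrium is unique.

**Its true performance.** In the true game, the hub leads to a continuing leaf with probability at most $n/K\le\frac1{16}$. Entering is thus worth at most $H/16$. Player 0 gains at least $H/16$ by waiting forever.

**Two players.** Assign all leaves to one player whose reward is identically zero. The same profile remains an empirical equilibrium, with the same defect. If state-independent action sets are required, add dummy actions and fix one joint action at the hub. Let the sampled leaves be those drawn under that action. No deviation at the hub then helps player 0 in the empirical game.

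Finally, consider (7) with the empirical kernel in the game without dummy actions. Under this profile, all sampled leaves have the same value, so every empirical variance vanishes. Each penalty equals $H\iota/n$, which is at most $\frac1{24}$ when $n\ge24H\iota$. The penalized value of entering is then at least $H/6-H/24=H/8$. Hence waiting is not a profitable one-shot deviation, and the profile is a pessimistic equilibrium. ∎
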